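\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\lk}{\operatorname{lk}}

\begin{document}

\title{On narrow deep neural networks\\ with arbitrary continuous activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that in input dimension $n\geq 3$, neural networks of width $n$ are not uniform universal approximators, whatever their depth and whichever continuous activation functions they use. This was known for monotonic activations. It follows that the minimum width for scalar functions is exactly $n+1$ for GELU, SiLU, Mish, the sine and every other non-affine analytic activation. The plane is an exception: there, every non-monotonic analytic activation is universal at width two. Finally, we determine all input and output dimensions $(n,m)$ for which some continuous activation attains the trivial lower bound $\max\{n,m\}$. This answers a question of Cai.
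\end{abstract}

\section{Introduction}

A network with one hidden layer and a continuous non-polynomial activation function approximates every continuous function on a compact set, provided that the layer may be arbitrarily wide \cite{Cyb,LLPS}. If the depth is unrestricted instead, a fixed width suffices for all common activations \cite{HS,KL}. The smallest such width has been studied intensively \cite{HS,Joh,BDS,PYLS,Cai,Hwa,RCG,CW}.

The basic lower bound says that the width must exceed the input dimension. Its proofs require a monotonic activation function, because they treat each layer as a limit of injective maps. Activations such as GELU, SiLU and the sine are not monotonic. They can fold space, and thereby create bounded decision regions and unlink linked data. We determine whether this saves the additional neuron.

We use the following notation. The input and output dimensions are $n=d_{in}$ and $m=d_{out}$. A network function has the form
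\[
F(x)=W_L(A_{L-1}\circ\dots\circ A_1(x))+b_L,\qquad A_j(x)=\sigma(W_jx+b_j),
\]
where $W_j\in\R^{d_j\times d_{j-1}}$, $b_j\in\R^{d_j}$, $d_0=n$, $d_L=m$, and $\sigma:\R\to\R$ acts on each coordinate. Its width is $\omega_F=\max\{d_1,\dots,d_L\}$. We write $\omega_{\min}(\sigma,n,m)$ for the least $w$ such that the networks of width at most $w$ are dense in $C([0,1]^n,\R^m)$. The supremum norm on a set $K$ is $\lVert\cdot\rVert_K$.

\section{Related work}

The decision region of a scalar function $g$ is the set $\{g>0\}$. Beise, Dias Da Cruz and Schr\"oder \cite{BDS} showed that, for ReLU and for continuous strictly monotonic activations, a network with $\omega_F\leq n$ has no decision region with a bounded component. Related statements on level sets are due to Hanin and Sellke \cite{HS} and Johnson \cite{Joh}. These arguments give
\begin{equation}\label{mono}
\omega_{\min}(\sigma,n,m)\geq n+1\qquad\text{for continuous monotonic }\sigma,
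\end{equation}
see also \cite{RCG}. Stronger bounds for certain $m\geq2$, again for monotonic $\sigma$, are proved in \cite{Hwa,RCG,CW}. The paper \cite{BDS} ends by asking what happens for oscillating activations.

Without monotonicity, Cai \cite{Cai} proved
\begin{equation}\label{trivial}
\omega_{\min}(\sigma,n,m)\geq\max\{n,m\}.
\end{equation}
He showed that this width can be attained if discontinuous activations are admitted, and by a continuous activation if $n=1$. He left open whether continuous activations can attain it for $n\geq2$. For general activations, Kidger and Lyons \cite{KL} give the upper bound $n+m+2$, or $n+m+1$ for non-polynomial ones. Ren and Lim \cite{RL} recently derived (\ref{mono}) from linking numbers, and showed that folding removes their obstruction.

Our lower bounds assume only continuity. Our constructions use the following properties.

\begin{definition}
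A continuous function $\sigma:\R\to\R$ is \emph{curved} if it is $C^2$ with $\sigma''\neq0$ on some open interval. It has a \emph{turning point} at $t_1$ if, near $t_1$, it is strictly increasing on one side and strictly decreasing on the other.
\end{definition}

Every non-affine analytic function is curved, and it has a turning point unless it is monotonic. We obtain three results.

\begin{itemize}
\item For $n\geq3$, the bound (\ref{mono}) holds for \emph{every} continuous activation (Theorem \ref{main}). For curved $\sigma$ and $m=1$ it is an equality (Corollary \ref{exact}).
\item For $n=2$ and $m=1$, it fails for every curved $\sigma$ with a turning point (Theorem \ref{plane}).
\item Some continuous activation attains (\ref{trivial}) exactly when $n=1$, or $(n,m)=(2,1)$, or $m\geq2n$, or $m=2n-1$ with $n\geq4$ even (Theorem \ref{all}).
\end{itemize}

\section{Results}

\subsection{The lower bound}

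Let $n\geq3$. We first reduce all activation functions to a single zigzag. We then exhibit a linking pattern among the components of a decision region that this zigzag cannot create.

Write points of $\R^n$ as $(t,x)\in\R\times\R^{n-1}$, and define the \emph{pleat} $P(t,x)=(\zeta(t),x)$ by
\[
\zeta(t)=\begin{cases}t,&t\leq1,\\ 2-t,&1\leq t\leq2,\\ t-2,&t\geq2.\end{cases}
\]
Let $R_1$ and $R_2$ be the reflections in the hyperplanes $t=1$ and $t=2$.

\begin{lemma}\label{factor}
Let $F:\R^n\to\R$ be a network with $\omega_F\leq n$ in which each neuron has its own continuous activation. Then $F$ is a locally uniform limit of first coordinates of maps $G:\R^n\to\R^n$, each a finite composition of homeomorphisms of $\R^n$ and copies of $P$.
\end{lemma}

\begin{proof}
As in \cite{BDS}, pad the weight matrices to size $n\times n$ and perturb them to be invertible. Apply the activations one coordinate at a time. It remains to approximate a continuous function on a compact interval by compositions of $\zeta$ and homeomorphisms of $\R$.

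We may assume that this function $u$ is piecewise linear on $\R$ with finitely many pieces, that its slopes are non-zero, that its values at turning points are distinct, and that $u(t)\to\pm\infty$ as $t\to\pm\infty$. We use induction on the number of turning points. If there is none, $u$ is a homeomorphism.

Otherwise choose consecutive turning points $b<c$ with $|u(b)-u(c)|$ minimal. The two adjacent intervals of monotonicity have interior points $a<b$ and $e>c$ with $u(a)=u(c)$ and $u(e)=u(b)$. Put $v(t)=u(t)$ for $t\leq a$ and $v(t)=u(t+c-a)$ for $t\geq a$. Then $v$ satisfies our assumptions and has two turning points fewer. It is injective on $J=[a,a+e-c]$. We have $u=v\circ q$, where $q(t)=t$ for $t\leq a$, $q=(v|_J)^{-1}\circ u$ on $[a,e]$, and $q(t)=t-c+a$ for $t\geq e$. The map $q$ traverses $J$ upwards, downwards and upwards. So it equals $\zeta$ up to homeomorphisms of its domain and range.
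\end{proof}

Homology is taken with coefficients in $\F=\mathbb Z/31$, a field in which $-1$ is not a square. Put $h=\lfloor n/2\rfloor$. Let $\delta$ be the identity of $H_h$ if $n$ is odd, and the Bockstein homomorphism $H_h\to H_{h-1}$ if $n$ is even. For disjoint sets $X,X'\subset\R^n$ and classes $y\in H_h(X)$, $y'\in H_h(X')$, put
\[
\lambda(y,y')=\lk(y,\delta y')=\gamma_*(y\times\delta y')\in H_{n-1}(\R^n\setminus\{0\})=\F,
\]
where $\gamma(x,x')=x-x'$. For $n=3$ this is the ordinary linking number of closed curves, reduced modulo $31$.

The pairing $\lambda$ is bilinear and compatible with inclusions. It vanishes if one of the two sets lies in a convex set that misses the other. A homeomorphism of $\R^n$ multiplies it by its degree $\pm1$. Moreover,
\[
\lambda(y',y)=\epsilon\,\lambda(y,y')
\]
for a sign $\epsilon$ depending only on $n$. For odd $n$ this is the graded symmetry of $\lk$. For even $n$ we have $\gamma_*(y\times y')\in H_n(\R^n\setminus\{0\})=0$. Applying the Bockstein gives $\lk(\delta y,y')=\pm\lk(y,\delta y')$, and graded symmetry applies again.

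For distinct $i,j\in\{1,\dots,13\}$ put $\ell_{ij}=(i+\epsilon j)^{-1}\in\F$, so that $\ell_{ji}=\epsilon\ell_{ij}$. By Cauchy's determinant formula,
\begin{equation}\label{cauchy}
\det(\ell_{ij})_{i\in I,\,j\in J}\neq0\qquad\text{whenever }I\cap J=\emptyset\text{ and }|I|=|J|.
\end{equation}

Our invariant uses two thresholds, so that small oscillations do not disturb it. For a continuous $g:\R^n\to\R$ and an open set $X$, write $H_g(X)=H_h(X\cap\{g>1\})$.

\begin{definition}
A continuous function $g:\R^n\to\R$ is \emph{locked} if there are distinct components $C_1,\dots,C_{13}$ of $\{g>0\}$, non-zero linear forms $\varphi_i:H_g(C_i)\to\F$ and a constant $c\in\F\setminus\{0\}$ such that
\begin{equation}\label{locked}
\lambda(y,y')=c\,\varphi_i(y)\sum_{j\neq i}\ell_{ij}\,\varphi_j(y')
\end{equation}
for all $i$, all $y\in H_g(C_i)$ and all $y'\in H_g(\{g>0\}\setminus C_i)$. Here $\varphi_j$ is extended by zero on the components other than $C_j$.
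\end{definition}

\begin{lemma}\label{target}
There is a continuous $f:[0,1]^n\to[-1,2]$ such that every continuous $g:\R^n\to\R$ with $\lVert f-g\rVert_{[0,1]^n}<1/2$ is locked.
\end{lemma}

\begin{proof}
Since $n\geq2h$, a piecewise linear map in general position from a finite $h$-complex to $\R^n$ identifies only finitely many points. For a connected complex this adds, up to homotopy, only circles as wedge summands.

For odd $n$ take an $h$-sphere in $\R^n$. For even $n$ take a general position image of the Moore complex $S^{h-1}\cup_{31}e^h$. In both cases the set carries an $h$-cycle $z'$ with $\delta z'\neq0$ in its homology. Alexander duality gives a polyhedral $h$-cycle $z$ in its complement with $\lambda(z,z')=1$.

For each pair $i<j$, place a copy of this configuration in a separate ball. Assign $\ell_{ij}z$ to the index $i$ and $z'$ to the index $j$. Let $z_i$ be the sum of the cycles assigned to $i$. Then $\lambda(z_i,z_j)=\ell_{ij}$ for all $i\neq j$. As $h\leq n-2$, we can connect the support of each $z_i$ by arcs that avoid the other supports and their arcs. Hence the $z_i$ lie in disjoint connected open sets $O_i$.

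We claim that the class of $z_i$ in $O_i$ is carried by a connected compact polyhedron $K_i\subset O_i$ with $H_h(K_i)\cong\F$. If $h=1$, represent it by an embedded closed curve. Let $h\geq2$. Triangulate $O_i$ and represent the class by a sum of oriented simplices, with repetitions allowed. Let $Z\subset O_i$ be a finite connected $(h-1)$-complex containing their boundaries. Form the oriented interior connected sum $N$ of one $h$-disc for each simplex in the sum, and attach it to $Z$ along $\partial N$. The resulting polyhedron $Y$ maps to $O_i$, with the connecting necks sent to paths. The group $H_h(Y)$ injects into $H_h(N,\partial N)\cong\F$. The fundamental chain of $N$ is a cycle in $Y$ which maps to the given class. A general position image of $Y$ is the required $K_i$.

After rescaling, the $K_i$ have disjoint open regular neighbourhoods $N_i\subset(0,1)^n$. Thus $H_h(N_i)=\F z_i$. Choose $\eta>0$ so that $N_i$ contains the $\eta$-neighbourhood of $K_i$, and set
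\[
f(x)=\max\Big\{-1,\ 2-\frac3\eta\operatorname{dist}\Big(x,\bigcup_iK_i\Big)\Big\}.
\]
Let $g$ be as in the statement. It is positive on the connected set $N_i\cap\{f>1/2\}$ and negative on $[0,1]^n\setminus\bigcup_iN_i$. So the former set lies in a component $C_i\subset N_i$ of $\{g>0\}$. We have
\[
K_i\subset N_i\cap\{g>1\}\subset C_i .
\]
Let $\varphi_i:H_g(C_i)\to H_h(N_i)=\F z_i$ be induced by the inclusion. It is non-zero. The part of $\{g>1\}$ outside the $C_i$ lies outside the cube, so it links nothing inside. Hence (\ref{locked}) holds with $c=1$.
\end{proof}

To follow linking numbers through a pleat, we write out its transfer map. We compute the homology of open sets by polyhedral chains, identified under subdivision. The symbol $[a(t)]$ stands for the map $(t,x)\mapsto(a(t),x)$. Define
\begin{align*}
T&=\begin{cases}[t],&t\leq0,\\ [t]-[2-t]+[2+t],&0\leq t\leq1,\\ [t+2],&t\geq1,\end{cases}\\
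E_1&=[2-\zeta(t)]-[\zeta(t)]\quad\text{for }1\leq t\leq3,\\
E_2&=[2-\zeta(t)]-[2+\zeta(t)]\quad\text{for }0\leq t\leq2,
\end{align*}
with $E_1$ and $E_2$ equal to zero elsewhere. On each closed region cut out by the hyperplanes $t=0,1,2,3$, these are integer combinations of affine maps, and the formulas agree on the hyperplanes. They therefore define chain maps over $\mathbb Z$. In particular they commute with $\delta$. For every open $V$, the map $T$ sends chains in $V$ to chains in $P^{-1}(V)$, and $E_1,E_2$ preserve chains in $P^{-1}(V)$. Substitution gives
\begin{equation}\label{identities}
PT=\mathrm{id},\qquad TP+E_1+E_2=\mathrm{id},\qquad R_kE_k=-E_k\quad(k=1,2).
\end{equation}
The next lemma is a case of the classical projection formula.

\begin{lemma}\label{projection}
Let $V,V'$ be disjoint open sets, $y\in H_h(P^{-1}(V))$ and $u\in H_h(V')$. Then $\lambda(Py,u)=\lambda(y,Tu)$.
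\end{lemma}

\begin{proof}
Represent $y$ and $\delta u$ by cycles subdivided along the hyperplanes above. After a small generic translation of the second cycle in the $x$-directions, the projections of their simplices to $\R^{n-1}$ cross transversally in finitely many points. A linking number is the signed count of the crossings at which the first cycle has the larger $t$-coordinate. The signs depend only on the oriented projections, which our affine maps preserve.

Consider a crossing with heights $t$ on $y$ and $s$ on $\delta u$. Then $\zeta(t)\neq s$. For $0\leq s\leq1$ we have
\[
\mathbf 1_{\zeta(t)>s}=\mathbf 1_{t>s}-\mathbf 1_{t>2-s}+\mathbf 1_{t>2+s}.
\]
For $s\leq0$ the left side equals $\mathbf 1_{t>s}$, and for $s\geq1$ it equals $\mathbf 1_{t>s+2}$. So each crossing contributes equally to both sides.
\end{proof}

For a component $X$ of an open set, let $\pi_X$ denote the restriction of chains to $X$.

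\begin{lemma}\label{components}
Let $V$ be open and connected. Every component $X$ of $P^{-1}(V)$ has a \emph{degree} $d\in\{0,1,-1\}$ such that $P\pi_XT=d\cdot\mathrm{id}$ on chains in $V$. Moreover:
\begin{enumerate}
\item[(a)] If $d=0$, then $R_k(X)=X$ and $P\circ R_k=P$ on $X$, for $k=1$ or for $k=2$.
\item[(b)] If $d\neq0$ and $y$ is a cycle in $X$, then $y=d\,\pi_XTPy+y_1+y_2$. Here $y_k$ is a cycle in $X$ with $R_ky_k=-y_k$ and $P(\operatorname{supp}y_k)\subset P(\operatorname{supp}y)$.
\item[(c)] Distinct components of non-zero degree lie in disjoint convex sets.
\end{enumerate}
\end{lemma}

\begin{proof}
If $V\subset\{0<t<1\}$, then $P^{-1}(V)$ consists of three copies of $V$ in disjoint open slabs. Their degrees are $1,-1,1$, and (b) holds with $y_1=y_2=0$.

Otherwise, since $V$ is connected, every component $Q$ of $V\cap\{0\leq t\leq1\}$ meets at least one of the walls $t=0$ and $t=1$. Let $Q^k$ be its preimage in $\{k-1\leq t\leq k\}$, for $k=1,2,3$. If $Q$ meets only $t=1$, then $Q^1\cup Q^2$ is a component of $P^{-1}(V)$. If $Q$ meets only $t=0$, then $Q^2\cup Q^3$ is one. These components have degree zero and satisfy (a).

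Let $X$ be the union of all other components. If $Q$ meets both walls, then $X$ contains the connected set $Q^1\cup Q^2\cup Q^3$. Over every other point of $V$ it has exactly one point. Thus the components of $X$ have disjoint images, which cover $V$. Since $P$ is proper, every union of these images is closed in $V$. Hence $X$ is connected. This proves (c), and $PT=\mathrm{id}$ shows that $X$ has degree one.

For (b) put $y_k=\pi_XE_ky$ and use (\ref{identities}). Since $y$ lies in $X$, the cycle $E_1y$ is supported on sets $Q^1\cup Q^2$ for which $Q$ meets $t=1$. Each such set is connected and invariant under $R_1$. So restriction to $X$ preserves the relation $R_1E_1y=-E_1y$. The same reasoning applies to $E_2y$.
\end{proof}

\begin{proposition}\label{descent}
If $g:\R^n\to\R$ is continuous and $g\circ P$ is locked, then $g$ is locked.
\end{proposition}

\begin{proof}
Let $C_i,\varphi_i,c$ be the data for $g\circ P$. Abbreviate $H^i=H_{g\circ P}(C_i)$ and $S=TP$. Let $V_i$ be the component of $\{g>0\}$ that contains $P(C_i)$. Then $C_i$ is a component of $P^{-1}(V_i)$, of some degree $d_i$. Write $i\sim k$ if $V_i=V_k$. By Lemma \ref{components}(c) and (\ref{locked}), each equivalence class contains at most one index of non-zero degree.

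\emph{Step 1: few components are symmetric.} Call $i$ \emph{exceptional} if, for $R=R_1$ or for $R=R_2$, there is a cycle $y_i$ with $\varphi_i(y_i)=1$ such that both $y_i$ and $Ry_i$ lie in $C_i\cap\{g\circ P>1\}$. Suppose that three indices $i,j,k$ are exceptional for the same $R$, and put $e_i=\varphi_i(Ry_i)$. As $R$ reverses orientation, (\ref{locked}) gives
\[
e_ie_j=e_je_k=e_ke_i=-1 .
\]
Then $(e_ie_je_k)^2=-1$, which is impossible in $\F$. So at most four indices are exceptional.

If $i$ is not exceptional, then $d_i\neq0$ by Lemma \ref{components}(a), and part (b) gives
\begin{equation}\label{eigen}
\varphi_i(Sy)=d_i\,\varphi_i(y)\qquad(y\in H^i).
\end{equation}
Hence every equivalence class has at most five elements. Also, at least $13-4-4=5$ indices are \emph{solitary}, meaning that they are not exceptional and are equivalent to no other index.

\emph{Step 2: no component has degree zero.} Let $j$ be solitary, and choose $y_j\in H^j$ with $\varphi_j(y_j)=1$. Let $i\neq j$ and $y\in H^i$. Lemma \ref{projection} gives
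\[
\epsilon\,\lambda(y_j,Sy)=\lambda(Py,Py_j)=\lambda(y,Sy_j).
\]
By (\ref{locked}) and (\ref{eigen}), this reads
\begin{equation}\label{rows}
\sum_{k\sim i}\ell_{kj}\,\varphi_k(Sy)=d_j\,\ell_{ij}\,\varphi_i(y).
\end{equation}
Taking $i$ solitary shows that all solitary indices have the same degree $d=\pm1$. If $i$ is not solitary, then (\ref{rows}) holds for five indices $j$ outside its class. That class has at most five elements, so (\ref{cauchy}) allows us to compare coefficients. Thus, for every $i$,
\begin{equation}\label{eigenall}
\varphi_i(Sy)=d\,\varphi_i(y)\qquad(y\in H^i).
\end{equation}
Suppose that $d_i=0$. Take $y\in H^i$ with $\varphi_i(y)=1$ and put $y^*=\pi_{C_i}TPy$. Then $Py^*=0$, so $Sy^*=0$. But two applications of (\ref{eigenall}) give $\varphi_i(Sy^*)=d^2=1$. Therefore all $d_i$ are non-zero, and the $V_i$ are distinct.

\emph{Step 3: the pattern descends.} Define $\psi_i=\varphi_i\circ T$ on $H_g(V_i)$. By (\ref{eigenall}), $\psi_i(Py)=d\,\varphi_i(y)$ for $y\in H^i$, so $\psi_i\neq0$. Since $d_i\neq0$, every $u\in H_g(V_i)$ equals $Py$ for some $y\in H^i$. For $u'\in H_g(\{g>0\}\setminus V_i)$ we obtain
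\[
\lambda(u,u')=\lambda(y,Tu')=c\,\varphi_i(y)\sum_{j\neq i}\ell_{ij}\varphi_j(Tu')
=cd\,\psi_i(u)\sum_{j\neq i}\ell_{ij}\psi_j(u').
\]
Hence $g$ is locked.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
For every $n\geq3$ there is a continuous $f:[0,1]^n\to[-1,2]$ such that
\[
\lVert f-F\rVert_{[0,1]^n}\geq\tfrac12
\]
for every network $F:\R^n\to\R$ of width at most $n$, of any depth, and with an arbitrary continuous activation function at each neuron. In particular, $\omega_{\min}(\sigma,n,m)\geq n+1$ for every continuous $\sigma$ and every $m$.
\end{theorem}

\begin{proof}
Take $f$ from Lemma \ref{target}, and suppose that some $F$ has error less than $1/2$. By Lemma \ref{factor}, so does the first coordinate of a composition of homeomorphisms and pleats. This function is then locked.

Remove the factors one at a time, starting at the input. Removing a homeomorphism preserves being locked, with $c$ replaced by $\pm c$. Removing a pleat preserves it by Proposition \ref{descent}. Hence the coordinate function $(t,x)\mapsto t$ is locked. This is false, since its decision region is connected.
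\end{proof}

\begin{remark}
The proof allows arbitrary homeomorphisms of $\R^n$ between the layers. It also shows that these networks are nowhere dense in $C([0,1]^n)$. Indeed, every continuous function can be changed slightly so that, on a small cube, it is a constant plus a rescaled copy of $f$.
\end{remark}

\subsection{The upper bound and the planar case}

Fix $\sigma$ and a width $w\geq2$. A continuous map from an open subset of $\R^w$ to $\R^w$ is \emph{attainable} if, on every compact subset of its domain, it is a uniform limit of networks of width $w$. Compositions and locally uniform limits of attainable maps are attainable. The \emph{fold} is the map $\Phi(x)=(|x_1|,x_2,\dots,x_w)$.

For leaky ReLU, the first part of the following lemma is in \cite{Hwa}. Our proof combines the rescaling argument of \cite{KL} with the Lie bracket method familiar from \cite{AL,CLT}.

\begin{lemma}\label{diffeo}
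If $\sigma$ is curved, every smooth diffeomorphism of $\R^w$ is attainable. If $\sigma$ also has a turning point, the fold is attainable.
\end{lemma}

\begin{proof}
Let $\mathfrak g$ be the set of polynomial vector fields whose time-$t$ maps are attainable on their domains for all $t\in\R$. It contains the affine fields and is invariant under linear changes of coordinates.

We use the convergence of Euler's method. If $G_\eta(x)=x+\eta X(x)+o(\eta)$ locally uniformly as $\eta\downarrow0$, then the $k$-th iterate of $G_{t/k}$ converges to the time-$t$ map of $X$, locally uniformly on its domain. Applied to products and commutators of flows, this shows that $\mathfrak g$ is a Lie algebra.

Choose $t_0$ with $\sigma'(t_0)\sigma''(t_0)\neq0$ in an interval where $\sigma$ is $C^2$. Then
\[
\sigma_\eta(x):=\frac{\sigma(t_0+\eta x)-\sigma(t_0)}{\eta\,\sigma'(t_0)}=x+\kappa\eta x^2+o(\eta),\qquad\kappa\neq0 .
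\]
Denote the first two coordinates by $x,y$. Using $\sigma_{\pm\eta}$ in the first coordinate and $\sigma_{\eta^2}$ in the others gives $x^2\partial_x\in\mathfrak g$. The identities
\begin{gather*}
[x^2\partial_x,x^k\partial_y]=kx^{k+1}\partial_y,\qquad [x^k\partial_y,y^2\partial_y]=2x^ky\,\partial_y,\\
[x^k\partial_y,y\,\partial_x]=x^k\partial_x-kx^{k-1}y\,\partial_y
\end{gather*}
show in turn that $x^k\partial_y$, $x^ky\,\partial_y$ and $x^k\partial_x$ belong to $\mathfrak g$ for all $k$. Powers of linear forms span the polynomials, so $\mathfrak g$ contains all polynomial fields.

After composition with an affine map, a diffeomorphism $\Psi$ satisfies $\Psi(0)=0$ and $D\Psi(0)=I$. The isotopy $x\mapsto\Psi(tx)/t$ joins the identity to $\Psi$ and is generated by a smooth time-dependent field. On compact sets, approximate this field by polynomial fields that are piecewise constant in time. Gronwall's inequality shows that $\Psi$ is attainable.

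Finally, let $t_1$ be a turning point, say a minimum. The function $\psi(t)=\operatorname{sign}(t)(\sigma(t_1+t)-\sigma(t_1))$ is continuous and strictly increasing near $0$. For small $s$ we have
\[
|s|=\sigma(t_1+\psi^{-1}(s))-\sigma(t_1).
\]
Approximate $\psi^{-1}$ by diffeomorphisms, pass the other coordinates through $\sigma_\eta$, and rescale. This yields the fold.
\end{proof}

\begin{corollary}\label{exact}
If $n\geq3$ and $\sigma$ is curved, then $\omega_{\min}(\sigma,n,1)=n+1$.
\end{corollary}

\begin{proof}
For a polynomial $f$, the map $(x,y)\mapsto(x,y+f(x))$ is a diffeomorphism of $\R^{n+1}$. So Lemma \ref{diffeo} gives the upper bound. Theorem \ref{main} gives the lower bound.
\end{proof}

In the plane, the level curves of a function are organized by a tree, its Reeb graph. We first show that every drawing of a tree can be unfolded.

\begin{lemma}\label{tree}
Let $\mathcal T$ be a finite tree, and let $e:\mathcal T\to\R^2$ be a piecewise linear map that identifies only finitely many pairs of points. Then $e=G\circ\iota$, where $\iota$ is a piecewise linear embedding and $G$ is a composition of folds and homeomorphisms of the plane.
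\end{lemma}

\begin{proof}
We use induction on the number of identified pairs. If there is one, the plane graph $\Gamma=e(\mathcal T)$ has a bounded face. So some edge separates a bounded face from the unbounded face. Choose an interior point $a$ of this edge with a single preimage $t_0$. Then $\Gamma\setminus\{a\}$ is connected.

Join $a$ to infinity by a polygonal ray in the unbounded face, and thicken the ray to a closed topological half-plane meeting $\Gamma$ only in the boundary point $a$. By the Schoenflies theorem, there is a piecewise linear homeomorphism $\Psi$ of the plane such that $\Psi(\Gamma)\subset\{x_1\geq0\}$ and only $\Psi(a)$ lies on $x_1=0$.

The point $t_0$ divides $\mathcal T$ into two subtrees. Let $e'$ equal $\Psi\circ e$ on one of them and its mirror image in $x_1=0$ on the other. Then $e=\Psi^{-1}\circ\Phi\circ e'$. The map $e'$ identifies only those pairs identified by $e$ that lie in one subtree. Since $\Gamma\setminus\{a\}$ is connected, at least one pair has been separated.
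\end{proof}

\begin{theorem}\label{plane}
If $\sigma$ is curved and has a turning point, then $\omega_{\min}(\sigma,2,1)=2$.
\end{theorem}

\begin{proof}
The lower bound is (\ref{trivial}). Homeomorphisms of the plane are locally uniform limits of diffeomorphisms \cite{Mun}, so they are attainable at width two.

It suffices to approximate a smooth function $f$ on a closed disc $D$ that vanishes near $\partial D$. Given $\varepsilon>0$, choose finitely many non-zero regular values that divide the range of $f$ into intervals shorter than $\varepsilon$. Their level sets are finitely many disjoint circles. These cut $D$ into closed pieces $D_v$, on each of which $f$ varies by less than $\varepsilon$. The adjacency graph $\mathcal T$ of the pieces is a tree, which we may assume to have an edge. Its root $v_0$ is the piece containing $\partial D$.

Choose points $e(v)\in\R^2$ in general position whose first coordinates satisfy $|f-e_1(v)|<\varepsilon$ on $D_v$. Extend $e$ linearly over the edges. On the half-edges at $v$ we then have $|e_1-e_1(v)|<\varepsilon$. Write $e=G\circ\iota$ by Lemma \ref{tree}.

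Thicken $\iota(\mathcal T)$ to a disc $N$. Cut $N$ into discs $N_v$ by short arcs across the images of the edge midpoints. If $N$ is thin enough, the first coordinate of $G$ satisfies $|G_1-e_1(v)|<\varepsilon$ on $N_v$. Choose an arc $I\subset\partial N\cap N_{v_0}$ that avoids the cutting arcs. By the Schoenflies theorem, a homeomorphism $\Psi$ of the plane carries the right half of the unit disc onto $N$, and its semicircular boundary onto $I$.

Then $q=\Psi\circ\Phi$ maps the unit disc onto $N$, and the preimage of each cutting arc is a circle in the interior. These circles cut the unit disc into the pieces $q^{-1}(N_v)$, whose rooted adjacency tree is again $(\mathcal T,v_0)$. A finite system of disjoint circles in a disc is determined up to homeomorphism by its rooted tree. This follows by induction from the root, because the holes of a disc with holes can be permuted arbitrarily while the outer boundary is kept fixed.

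So there is a homeomorphism $\chi$ of the plane with $q(\chi(D_v))=N_v$ for all $v$. The map $G\circ q\circ\chi$ is attainable, and its first coordinate differs from $f$ by less than $2\varepsilon$ on $D$.
\end{proof}

\subsection{Vector-valued outputs}

We need one further obstruction. Its first case adapts the double cover arguments of \cite{Hwa,CW}. Its second case is a version, stable under uniform approximation, of the obstruction to lifting surfaces that comes from cyclic heights at a triple point \cite{Gil}.

\begin{lemma}\label{nolift}
Let $2\leq n\leq m$. Suppose that $m\leq2n-2$, or that $m=2n-1$ with $n$ odd, or that $(n,m)=(2,3)$. Then $\omega_{\min}(\sigma,n,m)>m$ for every continuous $\sigma$.
\end{lemma}

\begin{proof}
Pad a network of width $m$ as before, and add a coordinate $z$ that every layer sends to zero. For smooth $\sigma$, the map $(x_1,z)\mapsto(\sigma(x_1),0)$ is the limit of the diffeomorphisms $(x_1,z)\mapsto(\sigma(x_1)+\eta z,\eta x_1)$. Continuous activations can be smoothed, and affine maps can be made invertible. So every network of width $m$ is a uniform limit on the cube of maps $F$ for which
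\[
(F,g):[0,1]^n\to\R^m\times\R
\]
is a smooth embedding for some $g$. We construct a map $f$ that is not such a limit. By Tietze's theorem, it suffices to define $f$ on a compact subset of the cube.

\emph{Case 1: $(n,m)\neq(2,3)$.} Identify $\R^{n-1}$ with $\mathbb C^k$ or with $\mathbb C^k\times\R$. For $u\in S^1\subset\mathbb C$, let $L(u):\R^{n-1}\to\R^{m-1}$ be the map $z\mapsto(z,uz)$, respectively $(z,s)\mapsto(z,uz,s)$, followed by a fixed linear surjection onto $\R^{m-1}$. The hypothesis on $m$ makes this possible. The images of $L(u)$ and $L(-u)$ span $\R^{m-1}$, so
\[
B(u)=L(u)L(u)^\top+L(-u)L(-u)^\top
\]
is positive definite. Embed $S^1\times D^{n-1}$ in the cube, and $S^1\times\R^{m-1}$ as an open subset of $\R^m$. Put $f(u,x)=(u^2,L(u)x)$.

For $\xi=(\tau,v)\in\R\times\R^{m-1}$ in a small closed ball $D^m$ around $0$, consider the distinct points
\[
a=(ue^{i\tau},L(u)^\top v),\qquad b=(-ue^{-i\tau},-L(-u)^\top v).
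\]
They are exchanged by $(u,\xi)\mapsto(-u,-\xi)$. Measuring differences in $S^1$ by small angles, we have $f(a)-f(b)=(4\tau,B(u)v)$.

Suppose that $F$ is close to $f$ and that $(F,g)$ is injective. Then
\[
\Delta(u,\xi)=\big(F(a)-F(b),\,g(a)-g(b)\big)
\]
is an odd map $S^1\times D^m\to\R^{m+1}\setminus\{0\}$. For $\xi\in\partial D^m$ it has positive inner product with $(\xi,0)$. Extend it over $D^2\times\partial D^m$ by $(ru,\xi)\mapsto r\Delta(u,\xi)+(1-r)(\xi,0)$. We obtain an odd map from $\partial(D^2\times D^m)\cong S^{m+1}$ to $\R^{m+1}\setminus\{0\}$, contrary to the Borsuk--Ulam theorem.

\emph{Case 2: $(n,m)=(2,3)$.} Let $X_1,X_2,X_3$ be the unit discs in the coordinate planes of $\R^3$, with $X_i$ oriented by the normal $e_i$. Let $Y_1,Y_2,Y_3$ be a distant translate of this configuration. Orient the double segment of an ordered pair $(X_i,X_j)$ or $(Y_i,Y_j)$ by $e_i\times e_j$. Join the five segments
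\[
(X_1,X_2),\quad(Y_1,Y_3),\quad(X_2,X_3),\quad(Y_3,Y_2),\quad(X_3,X_1)
\]
in this order by four arcs, each from the end of one segment to the beginning of the next. Along each arc attach two bands crossing transversally in it. One joins the first sheets and the other joins the second sheets, both respecting orientations. This is possible because the frame formed by the two normals and the tangent is positive at both ends. We obtain an oriented surface $\Sigma$ and an immersion $f:\Sigma\to\R^3$.

The surface is a ring $X_1,Y_1,X_2,Y_3,X_3,Y_2$ of discs, in which $X_2,Y_3$ are joined by two bands $a_1,b_1$, and $Y_3,X_3$ by two bands $a_2,b_2$. Here the $a_k$ are second sheets and the $b_k$ are first sheets. The cyclic order at $Y_3$ is $b_1,a_1,b_2,a_2$. At $X_2$ the band $a_1$ immediately precedes $b_1$, and at $X_3$ the band $a_2$ immediately precedes $b_2$. So both pairs of bands are parallel. Hence $\Sigma$ is an annulus with two holes, and it embeds in the square.

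The segments and arcs form an arc $\Gamma\subset\Sigma\times\Sigma$ along which $f(x)-f(y)$ vanishes transversally. Suppose that $F$ is close to $f$ and that $(F,g)$ is an embedding. After a perturbation, the double and triple points of $F$ are transverse. In a fixed thin tube around $\Gamma$, the solutions of $F(x)=F(y)$ form an oriented $1$-manifold $M$ that avoids the lateral boundary. It meets each cross-section of the tube algebraically once. The weight $s(x,y)=\operatorname{sign}(g(x)-g(y))$ is constant on each component of $M$. So the weighted intersection number of $M$ with a cross-section is an integer $r$ that does not depend on the cross-section.

Consider the triples $(x_1,x_2,x_3)\in X_1\times X_2\times X_3$ with $F(x_1)=F(x_2)=F(x_3)$. Give each the sign $\mu$ of the determinant of the three oriented normals, and write $s_{ij}=s(x_i,x_j)$. These triples are the crossings, with sign $\mu$, of the projections to $X_2$ of $M\cap(X_1\times X_2)$ and $M\cap(X_2\times X_3)$. The two projections stay close to two diameters that cross once positively. Counting without and with weights gives
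\[
\sum\mu=1,\qquad\sum\mu\,s_{12}s_{23}=r^2 .
\]
The same holds after cyclic permutation of the indices. The three signs $s_{12},s_{23},s_{31}$ are never all equal, so $s_{12}s_{23}+s_{23}s_{31}+s_{31}s_{12}=-1$ at every triple. Summing gives $3r^2=-1$, a contradiction.
\end{proof}

\begin{theorem}\label{all}
There is a continuous $\sigma$ with $\omega_{\min}(\sigma,n,m)=\max\{n,m\}$ if and only if one of the following holds:
\[
n=1;\qquad (n,m)=(2,1);\qquad m\geq2n;\qquad m=2n-1\text{ with }n\geq4\text{ even}.
\]
In each of these cases with $n\geq2$, every curved $\sigma$ with a turning point has this property.
\end{theorem}

\begin{proof}
Theorem \ref{main} and Lemma \ref{nolift} exclude all other pairs. The case $n=1$ is proved in \cite{Cai}, and $(2,1)$ is Theorem \ref{plane}. Consider the last two cases, with $n\geq2$. We use standard general position and isotopy results \cite{Hir76}.

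Regard the cube as a subset of $S^n$, and extend the target function to $S^n$. Since $m>n$, it is a uniform limit of immersions $e:S^n\to\R^m$ \cite{Hir59}, which we take to be self-transverse. There are no triple points, because $3n<2m$. So the ordered double points form a closed manifold $M$ of dimension $2n-m\leq1$, possibly empty, which projects injectively to $S^n$.

The exchange of the two points is a free involution of $M$. It preserves no component. This is clear if $\dim M=0$. For $m=2n-1$ we use the classical orientation argument \cite{Whi}. Orient $M$ as the zero set of $e(x)-e(y)$. The exchange multiplies this orientation by $(-1)^{n+m}=-1$, whereas a free involution of a circle preserves orientation. Thus $M=M_+\sqcup M_-$, with the two parts exchanged. We view them as subsets of $S^n$.

Remove from $S^n$ a small open ball away from $M$ and from the cube. What remains is a closed ball $D$. As $2\dim M+2\leq n$, any two embeddings of $M$ in its interior are ambient isotopic. So $D$ can be divided by a standard disc $D_0$ into half-balls $D_+\supset M_+$ and $D_-\supset M_-$, with $D_0\cap M=\emptyset$. The map $e$ is injective on each half.

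Near $e(D_0)$, choose coordinates in which $e(D)$ lies in a hyperplane. On one side of this hyperplane take a thin smooth convex $m$-ball $B$ with a flat face. We arrange that its interior misses $e(D)$, and that its boundary meets $e(D)$ in the image of a neighbourhood of $D_0$ free of double points. Pick $q\in\partial B\setminus e(D)$. By the disc theorem \cite{Pal}, a diffeomorphism of $S^m=\R^m\cup\{\infty\}$ takes $B$ to $\{x_1\leq0\}\cup\{\infty\}$ and $q$ to $\infty$.

The complement of $e(D)$ is connected, because $m-n\geq2$. So we may precompose with a diffeomorphism that fixes $e(D)$ pointwise and moves $\infty$ to $q$. The result is a diffeomorphism $\Psi$ of $\R^m$. The first coordinate of $\Psi\circ e$ is non-negative on $D$, zero near $D_0$, and positive on $M$.

Let $\iota$ equal $\Psi\circ e$ on $D_+$ and its mirror image in $x_1=0$ on $D_-$. Then $\iota$ is a smooth embedding, and
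\[
e|_D=\Psi^{-1}\circ\Phi\circ\iota .
\]
A smooth embedding of the cube in $\R^m$ is the standard inclusion followed by a diffeomorphism of $\R^m$ \cite{Pal}, a fact used in this context in \cite{Hwa}. By Lemma \ref{diffeo}, $e$ is a uniform limit on the cube of networks of width $m$. Together with (\ref{trivial}), this proves the theorem.
\end{proof}

\section{Conclusion}

From input dimension three on, uniform universal approximation needs more neurons per layer than there are inputs, for every continuous activation function. Non-monotonic activations do escape the unboundedness of decision regions found in \cite{BDS}, but a restriction on how the components of these regions are linked takes its place. In the plane a single turning point of a curved activation is enough for universality at width two. This determines the minimum width for scalar functions, for all $n\geq2$ and all non-affine analytic activations. It also completes the list of dimensions in which the width $\max\{n,m\}$ can be reached by a continuous activation.

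We have not determined the minimum width for general vector-valued outputs. Also, our obstruction uses two thresholds of the network function. We do not know whether non-monotonic networks of width $n\geq3$ can separate every pair of disjoint compact sets by their sign alone.

\end{document}
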